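\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks,citecolor=red,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\X}{\mathscr{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ol}{\overline}
\DeclareMathOperator*{\Res}{Res}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}

\begin{document}

\title[Truncations with non-integer corank]{A dynamical model for truncations of random unitary matrices with non-integer corank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Delete $m$ rows and columns of a Haar unitary matrix of size $n+m$. The eigenvalues of the remaining block form a determinantal point process on the unit disc with weight $(1-|z|^2)^{m-1}$. We obtain this process for every real $m\geq1$ from coin tosses and truncations of corank one. At each step, select every point with probability $1/m$, dilate the selected points to a unitary matrix, apply a small random rotation, truncate again, and shrink the other points. For fixed $n$, the law converges uniformly in the initial configuration as the step size tends to zero and the elapsed time to infinity. For $m>1$, random Frostman shifts of the selected points give the Hua--Pickrell weights as an iterated limit.

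At $n=\infty$ and for real $m\geq1$, the same mechanism gives an integration by parts formula of Gaussian type. From it we construct a conformally invariant diffusion of analytic functions whose zeros form, at each time, the determinantal process with kernel $(1-z\ol w)^{-m-1}$. For $m=1$ this is the dynamics of Peres and Vir\'ag.
\end{abstract}

\maketitle

\section{Introduction}

The best understood determinantal point processes come with a construction. They are the eigenvalues of a random matrix or the zeros of a random analytic function, and the determinants appear only afterwards; see \cite{HKPV} for background. Often the kernel depends on a continuous parameter, while the construction requires that parameter to be a dimension. This paper removes that requirement for truncated unitary matrices of corank at least one, by replacing the single random matrix with a recursion.

\subsection{Truncations of Haar and Hua--Pickrell unitary matrices}
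Let $m>0$ be real and let $\re\delta>-(m+1)/2$. Write $\X_n^{(m,\delta)}$ for the determinantal process of $n$ points in the unit disc $\D$ with density
\begin{equation}\label{density}
\rho(z_1,\dots,z_n)\ \propto\ \prod_{i<j}|z_i-z_j|^2\prod_{j=1}^n\big|(1-z_j)^\delta\big|^2(1-|z_j|^2)^{m-1}.
\end{equation}
As $n\to\infty$, the process $\X_n^{(m,0)}$ converges to the determinantal process $\X^{[m]}$ with kernel and reference measure
\[
K^{[m]}(z,w)=\frac1{(1-z\ol w)^{m+1}},\qquad d\mu^{[m]}(z)=\frac m\pi(1-|z|^2)^{m-1}d\sigma(z),
\]
where $\sigma$ is area measure.

Suppose that $m$ is an integer. \.Zyczkowski and Sommers \cite{ZS} identified $\X_n^{(m,0)}$ with the spectrum of the $n\times n$ corner of a Haar matrix in $\mathrm U(n+m)$. Lin, Qiu and Wang \cite{LQW} showed that the Hua--Pickrell weight $|\det(I-U)^\delta|^2$, with $\re\delta>-1/2$, turns this spectrum into $\X_n^{(m,\delta)}$ and leaves the limit unchanged. Peres and Vir\'ag \cite{PV} proved that $\X^{[1]}$ is the zero set of the power series with independent standard complex Gaussian coefficients. They also obtained a conformally invariant dynamics by letting the coefficients follow Ornstein--Uhlenbeck processes. Krishnapur \cite{Kri} proved that $\X^{[m]}$ is the zero set of the determinant of an $m\times m$ matrix of independent such series.

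\subsection{Non-integer corank}
The question of non-integer $m$ goes back to \cite{Kri}, and \cite{LQW} begins with the problem of finding concrete models for weighted Bergman kernels. The direct approach fails. For $m\geq n$ the corner $T$ has density proportional to $\det(I-T^*T)^{m-n}$, and the continuation of this law in $m$ is a positive measure only for $m\in\{0,\dots,n-1\}\cup(n-1,\infty)$; see \cite{AZ}.

Killip and Kozhan \cite{KK} made the Dyson index continuous at corank one, which leads to a different family of densities. Fang, Guo, Hou and Zhou \cite{FGHZ} recently realized $\X^{[m]}$, for every $m>0$, as the zero set of a canonical random analytic function. Their construction starts from the point process. Our aim is a mechanism that produces the point process without using its kernel or density.

The idea comes from the decomposition of Haar measure in \cite[Lemma 3.1]{LQW}, where the eigenvalues are accompanied by independent uniform unit vectors $\omega_1,\dots,\omega_n\in\C^m$. Put $b_a(z)=(z-a)/(1-\ol az)$. Such vectors appear in the Blaschke--Potapov product
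\[
\Theta(z)=\prod_{j=1}^n\big(I+(b_{z_j}(z)-1)\omega_j\omega_j^*\big)
\]
attached to the corner. Under a small random rotation of the unitary matrix, the covariance of the eigenvalues is governed by $\tr\big(\Theta(z)^{-1}\Theta(w)^{*-1}\big)$. The average of this trace over the $\omega_j$ uses only $\E\,\omega_j\omega_j^*=I/m$. It is therefore unchanged if each $\omega_j$ is a random \emph{coordinate} vector. Then $\Theta$ is diagonal, and each diagonal entry contains each zero independently with probability $1/m$. This last description makes sense for all real $m\geq1$.

Conditional averages of this kind were computed for eigenvector overlaps by Chalker and Mehlig \cite{CM}, and for truncated unitary matrices by Dubach \cite{Du}. For their relation to eigenvalue dynamics see \cite{BD}. Replacing a covariance by its conditional expectation is Gy\"ongy's idea \cite{Gy}. The discussion above is only motivation: our proofs rest on a residue identity valid for real $m$, Lemma~\ref{lem-residue}.

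\subsection{Main results}
Fix a real number $m\geq1$ and a step size $\eps>0$. One step of the \emph{rotation chain} transforms $n$ points of $\ol\D$ as follows.
\begin{enumerate}
\item Select each point independently with probability $1/m$. Call the selected points $\zeta_1,\dots,\zeta_k$, in any order. Multiply the other points by $e^{-\eps/2}$. If $k=0$, the step ends here.
\item Form $U=G_1\cdots G_k\in\mathrm U(k+1)$, where $G_j$ acts on the coordinates $j$ and $k+1$ by
\[
\begin{bmatrix}\zeta_j&\sqrt{1-|\zeta_j|^2}\\-\sqrt{1-|\zeta_j|^2}&\ol\zeta_j\end{bmatrix}.
\]
The $k\times k$ corner of $U$ is triangular with diagonal $\zeta_1,\dots,\zeta_k$.
\item Choose $\xi$ uniformly on the unit sphere of $\C^k\subset\C^{k+1}$. Replace the selected points by the eigenvalues of the $k\times k$ corner of
\[
\exp\big(\sqrt{k\eps}\,(\xi e_{k+1}^*-e_{k+1}\xi^*)\big)\,U.
\]
\end{enumerate}
The number $m$ enters only as the bias of the coins.

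\begin{theorem}\label{thm-rotation}
Fix $n\geq1$ and a real number $m\geq1$. As $\eps\to0$ and $N\eps\to\infty$, the configuration after $N$ steps of the rotation chain converges in law to $\X_n^{(m,0)}$, uniformly in the initial configuration.
\end{theorem}

The small-step limit of the chain is a closed diffusion for the points, with the explicit generator \eqref{root-generator}.

The Hua--Pickrell weights arise from a second move. In the \emph{Frostman chain}, select a set $S$ of points with the same coins and form $B_S=\prod_{j\in S}b_{z_j}$. Choose $\eta$ uniformly on the unit circle, and replace the selected points by the solutions of
\begin{equation}\label{frostman}
B_S(z)=\sqrt\eps\,\eta+\frac\eps2\gamma_S,\qquad
\gamma_S=(n+m+\ol\delta)B_S(0)-\ol\delta B_S(1).
\end{equation}
For small $\eps$ the right side lies in $\D$, so there are exactly $|S|$ solutions, all in $\D$.

\begin{theorem}\label{thm-HP}
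Fix $n\geq1$, a real number $m>1$, and $\delta\in\C$ with $\re\delta>-(m+1)/2$. Start the Frostman chain from any $n$ points of $\D$ and make $\eps^{-1}$ steps per unit time. As $\eps\to0$, it converges in law to a diffusion. The law of $\X_n^{(m,\delta)}$ is the only invariant probability measure of this diffusion, and the law at time $t$ converges to it in total variation as $t\to\infty$.
\end{theorem}

We now pass to $n=\infty$. Put $\alpha=1-1/m$. Let $F\not\equiv0$ be analytic in $\D$, with zeros $a$ satisfying $\sum(1-|a|)^2<\infty$. For $r<1$ let $F^{\langle r\rangle}=F/\prod_{|a|<r}b_a$, and define
\begin{equation}\label{Pi}
\begin{split}
\Pi_F(z,w)&=\lim_{r\to1}\Big(F^{\langle r\rangle}(z)\ol{F^{\langle r\rangle}(w)}\Big)^\alpha
\prod_{|a|<r}\Big(1-\alpha+\alpha\,b_a(z)\ol{b_a(w)}\Big),\\
\Lambda_F(z,w)&=\frac{\Pi_F(z,w)}{1-z\ol w}.
\end{split}
\end{equation}
The power is taken positive on the diagonal; the limit exists by Section~\ref{sec-limit}. One can read $\Pi_F$ as the second moment kernel of a random power $F^\alpha$ that keeps each zero of $F$ with probability $\alpha$.

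Let $\mathcal A$ be the algebra of functionals $\Phi(F)=\phi(F(w_1),\dots,F(w_k))$, where $w_l\in\D$ and $\phi$ is smooth with all derivatives of at most polynomial growth. We write $\partial_l\phi$ and $\ol\partial_l\phi$ for its Wirtinger derivatives at $(F(w_1),\dots,F(w_k))$. Finally, let
\begin{equation}\label{Fn}
F_n=\eta\,n^{m/2}\prod_{a\in\X_n^{(m,0)}}b_a,
\end{equation}
with an independent uniform phase $\eta$. By Lemma~\ref{lem-limit}, $F_n$ converges in law to a random analytic function $F$ with zero set $\X^{[m]}$. For integer $m$ this limit is Krishnapur's determinant \cite{Kri}.

\begin{theorem}\label{thm-limit}
Let $m\geq1$ be real and let $F$ be the limit of \eqref{Fn}.

\textup{(i)} For every $z\in\D$ and $\Phi\in\mathcal A$,
\begin{equation}\label{stein}
\E\big[F(z)\Phi(F)\big]=\sum_{l=1}^k\E\big[\Lambda_F(z,w_l)\,\ol\partial_l\phi\big].
\end{equation}

\textup{(ii)} There is a stationary reversible Markov process $(\mathsf F_t)$ of analytic functions on $\D$, with continuous paths and with the law of $F$ at each time, such that
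\[
M_t(z)=\mathsf F_t(z)-\mathsf F_0(z)+\frac12\int_0^t\mathsf F_s(z)\,ds
\]
are martingales with
\[
d\big\langle M(z),\ol{M(w)}\big\rangle_t=\Lambda_{\mathsf F_t}(z,w)\,dt,\qquad
\big\langle M(z),M(w)\big\rangle_t=0.
\]
For each automorphism $\varphi$ of $\D$, the process $\big((\varphi')^{m/2}\,\mathsf F_t\circ\varphi\big)$ has the same law as $(\mathsf F_t)$.
\end{theorem}

For $m=1$ we have $\Pi_F=1$. Then (i) is Gaussian integration by parts and (ii) is the dynamics of \cite{PV}. In general, (ii) gives a meaning to the equation
\[
d\mathsf F=-\tfrac12\mathsf F\,dt+\mathsf F^{1-1/m}\,dW,
\]
where $W$ is a power series with independent complex Brownian coefficients.

We do not prove uniqueness for this infinite-dimensional equation, nor rates uniform in $n$ in Theorems~\ref{thm-rotation} and~\ref{thm-HP}. The mechanism does not extend to $0<m<1$; see Remark~\ref{rem-threshold}.

\section{Preliminaries}

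\subsection{Determinantal point processes}
Write $\X_n=\X_n^{(m,0)}$ and $\X_\infty=\X^{[m]}$. For $n\leq\infty$, the kernel of $\X_n$ with respect to $\mu^{[m]}$ is the projection kernel $\sum_{k<n}\binom{k+m}{k}(z\ol w)^k$. Its intensity measure $\lambda_n$ is rotation invariant and increases to
\[
d\lambda_\infty(a)=\frac{m\,d\sigma(a)}{\pi(1-|a|^2)^2}.
\]
The law of $\X_\infty$ is invariant under automorphisms of $\D$; see \cite{HKPV,Kri}.

We use the standard bounds
\begin{equation}\label{dpp-bounds}
\operatorname{Var}\sum_{a\in\X_n}f(a)\leq\int|f|^2d\lambda_n,\qquad
\E\prod_{a\in\X_n}\psi(a)\leq\exp\int(\psi-1)\,d\lambda_n.
\end{equation}
The first defines centered linear statistics for all $f\in L^2(\lambda_n)$, by continuity. The second is needed for $n<\infty$ and bounded $\psi\geq0$. It is the inequality $\det A\leq e^{\tr(A-I)}$ for a positive semidefinite Gram matrix $A$.

The image of $\lambda_n$ under $a\mapsto|a|^2$ is the sum of the laws $\mathrm{Beta}(k,m)$, $1\leq k\leq n$. Hence
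\begin{equation}\label{means}
\int(1-|a|^2)\,d\lambda_n=m\log n+O(1),\qquad
\ell_n:=\frac m2\log n+\int\log|a|\,d\lambda_n\longrightarrow\ell_\infty\in\mathbb R.
\end{equation}

\subsection{Random factors of a Blaschke product}
For $z_1,\dots,z_n\in\D$ and $S\subset\{1,\dots,n\}$, put
\[
p_S(z)=\prod_{j\in S}(z-z_j),\qquad p_S^*(z)=\prod_{j\in S}(1-\ol z_jz),\qquad
B_S=\frac{p_S}{p_S^*}=\sum_{l\geq0}\widehat B_S(l)z^l.
\]
We omit the subscript when $S=\{1,\dots,n\}$. Write $u_j=\ol z_j$ and $s_k=\sum_jz_j^k$. The symbol $\E_S$ denotes the average over a set $S$ that contains each index independently with probability $1/m$. Independence gives
\begin{equation}\label{R}
R(z,u):=\E_S\frac{B_S(1/u)}{B_S(z)}
=\prod_{j=1}^n\Big(1+\frac{c_j(1-zu)}{u-u_j}\Big),\qquad
c_j=\frac{1-z_ju_j}{m(z-z_j)}.
\end{equation}
Note that $B_S(1/\ol w)=1/\ol{B_S(w)}$ and $R(z,1/z)=1$.

If the points are distinct, expanding the partial fractions of $1/B_S$ at infinity gives
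\begin{equation}\label{coefficients}
\sum_{i\in S}\frac{z_i^{l-1}}{B_S'(z_i)}=\ol{\widehat B_S(l)},\qquad l\geq1.
\end{equation}
On the unit circle, $|B_S'|=zB_S'/B_S$ is the sum of the Poisson kernels of the selected points. In particular $|B_S'|\leq|B'|$ there, and Parseval's identity yields
\begin{equation}\label{parseval}
\sum_ll\,|\widehat B_S(l)|^2=|S|,\qquad
\sum_ll^2|\widehat B_S(l)|^2\leq n^2+2\sum_{k\geq1}|s_k|^2.
\end{equation}

\subsection{Diffusions of polynomials}
We identify a configuration with the polynomial $p(z)=z^n+\sum_{k<n}a_kz^k$. Let $\G\subset\C^n$ be the set of such polynomials with all zeros in $\D$. Its closure is compact, and the Schur parameters identify $\G$ smoothly with $\D^n$, hence with $\mathbb R^{2n}$. The function
\begin{equation}\label{V}
V(p)=\sum_{k\geq1}\frac{|s_k|^2}k=-\log\prod_{i,j}(1-z_i\ol z_j)
\end{equation}
is nonnegative and smooth on $\G$, and tends to infinity at $\partial\G$. On $\partial\G$ the series diverges.

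Given $\Gamma_p(z,w)=\sum_{k,l<n}\Gamma_{kl}(p)z^k\ol w^l$ and $\beta_p(z)=\sum_{k<n}\beta_k(p)z^k$, define, on real functions,
\begin{equation}\label{generator}
Lf=\sum_{k,l}\Gamma_{kl}\frac{\partial^2f}{\partial a_k\partial\ol a_l}
+\re\sum_k\beta_k\frac{\partial f}{\partial a_k}.
\end{equation}
Suppose that the increment $\Delta$ of a chain at $p$ satisfies, uniformly in $p$,
\begin{equation}\label{increments}
\begin{gathered}
\Delta=O(\eps^{1/2}),\qquad \E\Delta=\tfrac\eps2\beta_p+O(\eps^{3/2}),\\
\E\,\Delta(z)\ol{\Delta(w)}=\eps\Gamma_p(z,w)+O(\eps^{3/2}),\qquad
\E\,\Delta(z)\Delta(w)=O(\eps^{3/2}).
\end{gathered}
\end{equation}
By Taylor's formula, $\eps^{-1}\E[f(p+\Delta)-f(p)]\to Lf(p)$ uniformly for smooth $f$ on $\C^n$.

\begin{lemma}\label{lem-diffusion}
Assume that $\Gamma$ and $\beta$ are continuous on $\G$, that $[\Gamma_{kl}]$ is positive definite, and that $LV$ is bounded above. Let $\nu$ be a probability measure on $\G$ such that
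\begin{equation}\label{ibp}
\int\Big(\sum_l\Gamma_{kl}\frac{\partial f}{\partial\ol a_l}+\beta_kf\Big)d\nu=0
\qquad\big(0\leq k<n,\ f\in C_c^\infty(\G)\big).
\end{equation}
Then the martingale problem for $L$ is well posed and its solutions never leave $\G$. The measure $\nu$ is its only invariant probability measure, and the transition probabilities satisfy $\|P_t(p,\cdot)-\nu\|_{\mathrm{TV}}\to0$ locally uniformly in $p$.
\end{lemma}

\begin{proof}
For continuous coefficients and a positive definite diffusion matrix, the martingale problem is well posed up to the explosion time. The Lyapunov function $1+V$ excludes explosion, and the semigroup is strong Feller \cite[Chapters 7 and 10]{SV}. By the support theorem for nondegenerate diffusions, $P_t(p,\cdot)$ charges every nonempty open set.

For real $f$, apply \eqref{ibp} to $\partial f/\partial a_k$, sum over $k$ and take real parts. This gives $\int Lf\,d\nu=0$, so $\nu$ is invariant by Echeverr\'ia's theorem \cite[Theorem 4.9.17]{EK}. Doob's theorem says that an irreducible strong Feller semigroup with an invariant probability measure converges to it in total variation from every point; see \cite{KS}. The distance decreases in $t$. It is continuous in $p$, because a product of two strong Feller kernels is continuous in total variation. Dini's theorem gives local uniformity.
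\end{proof}

\section{Proof of Theorem~\ref{thm-rotation}}

The following identity ties the bias $1/m$ in \eqref{R} to the exponent $m-1$ in \eqref{density}.

\begin{lemma}\label{lem-residue}
Let $z_1,\dots,z_n\in\D$ be distinct and let $z\in\D\setminus\{0,z_1,\dots,z_n\}$. Let $g$ be analytic in $\D$ and independent of the $z_j$. Put $Y_j=\Res_{u=u_j}g(u)R(z,u)$. Then
\begin{equation}\label{residue}
\frac1\rho\frac{\partial(\rho Y_j)}{\partial\ol z_j}
=\Res_{u=u_j}\ g(u)R(z,u)\Big(\sum_{k=1}^n\frac1{u-u_k}+\frac{\ol\delta}{u-1}+\frac m{u-1/z}\Big).
\end{equation}
Let $D$ be the sum of \eqref{residue} over $j$.

\textup{(a)} If $\delta=0$ and $g(u)=1/(1-zu)$, then $D=-\sum_jz_j/(z-z_j)$.

\textup{(b)} If $g=1$, then $D=\E_S[\gamma_S/B_S(z)]-m$.
\end{lemma}

\begin{proof}
Write
\[
g(u)R(z,u)=H_j(u)\Big(\frac1{1-zu}+\frac{c_j}{u-u_j}\Big),
\]
where $H_j$ does not depend on the $j$th point. Then $Y_j=c_jH_j(u_j)$. Since
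\[
\frac\partial{\partial u_j}\big[c_j(1-z_ju_j)^{m-1}\big]=-\frac{z_j}{z-z_j}(1-z_ju_j)^{m-1},
\]
the left side of \eqref{residue} equals
\[
c_jH_j'(u_j)+c_jH_j(u_j)\Big(\sum_{k\ne j}\frac1{u_j-u_k}+\frac{\ol\delta}{u_j-1}\Big)-\frac{z_j}{z-z_j}H_j(u_j).
\]
The residue on the right has the same first two terms, and its remaining term is $H_j(u_j)(1-mzc_j)/(1-zu_j)$. The two sides agree because
\begin{equation}\label{cancellation}
\frac{1-mzc_j}{1-zu_j}=-\frac{z_j}{z-z_j}.
\end{equation}

In case (a), the rational function in \eqref{residue} is $O(u^{-2})$ at infinity. Its only pole besides the $u_j$ is at $1/z$. Therefore
\[
D=\frac1z\Big(\sum_k\frac1{1/z-u_k}+m\,\partial_uR(z,1/z)\Big)=\sum_k\frac{1-mzc_k}{1-zu_k},
\]
and \eqref{cancellation} gives the claim.

In case (b), the contributions of $\infty$, $1$ and $1/z$ give
\[
D=(n+m+\ol\delta)R(z,\infty)-\ol\delta R(z,1)-m.
\]
Now use \eqref{R} and the definition of $\gamma_S$.
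\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm-rotation}]
The proof has four steps.

\textbf{Step I.} We compute the increments. Fix $S$ with $k=|S|\geq1$ and write
\[
U=\begin{bmatrix}T&x\\y^*&d\end{bmatrix},\qquad\det(z-T)=p_S(z).
\]
With $\theta=\sqrt{k\eps}$, the new corner is the rank-one perturbation
\[
T+\xi\big(\sin\theta\,y^*-(1-\cos\theta)\xi^*T\big).
\]
It is a contraction, and its characteristic polynomial is
\begin{equation}\label{rank-one}
p_S(z)-\sin\theta\ y^*\adj(z-T)\xi+(1-\cos\theta)\,\xi^*T\adj(z-T)\xi.
\end{equation}
Since $\E\xi=0$ and $\E\xi\xi^*=I/k$, the mean increment of $p_S$ is
\[
\frac\eps2\,p_S(z)\sum_{j\in S}\frac{z_j}{z-z_j}+O(\eps^2).
\]
Shrinking the other points changes $p_{S^c}$ by the same expression with $S^c$ in place of $S$.

To find the covariance, put $X(z)=y^*(z-T)^{-1}$ and $\tau(z)=d+X(z)x$. Then $(X(z),1)U=(zX(z),\tau(z))$, so unitarity gives
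\[
(1-z\ol w)X(z)X(w)^*=\tau(z)\ol{\tau(w)}-1.
\]
If $P$ is the projection onto $\C^k$, then
\[
\det(T-z)\,\tau(z)=\det(U-zP)=\det U\,\det(I-zT^*).
\]
Thus $\tau$ is a unimodular constant times $1/B_S$.

Multiply \eqref{rank-one} by the polynomial of the unselected points and average over $S$. As $\E\xi\xi^{\mathrm T}=0$, we obtain \eqref{increments}, uniformly on $\ol\G$, with
\begin{equation}\label{rotation-coefficients}
\Gamma_p(z,w)=p(z)\ol{p(w)}\,\frac{R(z,\ol w)-1}{1-z\ol w},\qquad
\beta_p(z)=p(z)\sum_j\frac{z_j}{z-z_j}=zp'(z)-np(z).
\end{equation}
The coefficients of $\Gamma_p$ are polynomials in the $z_j,\ol z_j$, invariant under relabelling the points. They are therefore continuous on $\ol\G$. Every $S$ contributes a positive semidefinite matrix. The full set contributes $m^{-n}$ times the Schur--Cohn matrix, with generating function
\[
\frac{p^*(z)\ol{p^*(w)}-p(z)\ol{p(w)}}{1-z\ol w}.
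\]
This matrix is positive definite for $p\in\G$ by the Schur--Cohn criterion. Hence so is $[\Gamma_{kl}]$.

\textbf{Step II.} We verify \eqref{ibp} for the law of $\X_n$. Fix $z\in\D\setminus\{0\}$ and take $Y_j$ as in Lemma~\ref{lem-residue}(a). Since $\Gamma_p(z,w)$ has degree less than $n$ in $\ol w$,
\begin{equation}\label{Q}
Q(u):=\frac{R(z,u)-1}{1-zu}=\sum_j\frac{Y_j}{u-u_j}.
\end{equation}
Let $\mathcal Y=\sum_jY_j\,\partial/\partial\ol z_j$. We have $\mathcal Y\,\ol{p(w)}=-Q(\ol w)\ol{p(w)}$, and so
\begin{equation}\label{chain-rule}
\sum_{k,l}z^k\Gamma_{kl}\frac{\partial f}{\partial\ol a_l}=-p(z)\,\mathcal Yf.
\end{equation}

The poles of $Y_j$ at $u_j=u_k$ are simple and are cancelled by $\rho$. Those at $z_k=z$ are cancelled by $p(z)$. As a function of $z_j$, the product $\rho\,p(z)Y_j$ is therefore $(1-|z_j|^2)^m$ times a smooth function on $\ol\D$. We may integrate by parts without boundary terms. Since $p(z)$ is holomorphic in the points, Lemma~\ref{lem-residue}(a) gives
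\begin{equation}\label{finite-stein}
\E\big[p(z)\,\mathcal Yf\big]=\E\big[\beta_p(z)f\big],\qquad f\in C^1(\ol\D^n).
\end{equation}
Comparing coefficients of $z$ in \eqref{chain-rule} and \eqref{finite-stein} proves \eqref{ibp}.

\textbf{Step III.} We bound $LV$. Where the points are distinct, they are local holomorphic coordinates. Taking residues in \eqref{rotation-coefficients}, we find
\begin{equation}\label{root-generator}
Lf=\E_S\sum_{i,j\in S}\frac1{B_S'(z_i)\ol{B_S'(z_j)}(1-z_i\ol z_j)}\frac{\partial^2f}{\partial z_i\partial\ol z_j}
-\re\sum_{j=1}^nz_j\frac{\partial f}{\partial z_j}.
\end{equation}
Expand $(1-z_i\ol z_j)^{-1}$ and use \eqref{coefficients}. The result is
\begin{equation}\label{power-sums}
L|s_k|^2=k^2\kappa_k-k|s_k|^2,\qquad\kappa_k=\E_S\sum_{l\geq k}|\widehat B_S(l)|^2.
\end{equation}
By \eqref{parseval},
\[
LV=\frac12\E_S\sum_l(l^2+l)|\widehat B_S(l)|^2-\sum_k|s_k|^2\leq\frac{n^2+n}2.
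\]
This bound extends to $\G$ by continuity. Thus Lemma~\ref{lem-diffusion} applies, with $\nu$ the law of $\X_n$.

The first equality in \eqref{power-sums} extends $\kappa_k$ continuously to $\ol\G$. By \eqref{parseval}, the extensions satisfy $\kappa_k\geq0$ and $\sum_k\kappa_k\leq n$.

\textbf{Step IV.} Take any sequence of chains with $\eps\to0$ and $N\eps\to\infty$, and with arbitrary initial configurations. Place step $j$ at time $(j-N)\eps$ and interpolate linearly. By \eqref{increments} and Burkholder's inequality, the increment over a time $t\leq1$ has fourth moment $O(t^2)$. Since $\ol\G$ is compact, a subsequence converges on all compact time intervals. The limit $(p_t)_{t\leq0}$ is a continuous solution in $\ol\G$ of the martingale problem for $L$. It suffices to show that $p_0$ has law $\nu$.

Integrate \eqref{power-sums} along this solution over an interval $I$ of length one. As $|s_k|\leq n$,
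\[
\int_I\frac{\E|s_k(p_t)|^2}k\,dt\leq\int_I\E\kappa_k(p_t)\,dt+\frac{n^2}{k^2}.
\]
Summing over $k$ gives $\int_I\E V(p_t)\,dt\leq3n^2$. Hence there are times $t_j\to-\infty$ with $\E V(p_{t_j})\leq3n^2$. The laws $\nu_j$ of $p_{t_j}$ are concentrated on $\G$ and are tight in $\G$.

By localization and Lemma~\ref{lem-diffusion}, the solution after time $t_j$ is the diffusion in $\G$. The law of $p_0$ is therefore $\nu_jP_{|t_j|}$ for every $j$. Tightness and the locally uniform convergence in Lemma~\ref{lem-diffusion} show that this law is $\nu$.
\end{proof}

\begin{remark}\label{rem-threshold}
The product in \eqref{R}, and hence \eqref{rotation-coefficients}, also makes sense for $0<m<1$. At $p=z^n$ with $n\geq2$, however,
\[
\Gamma_{11}=m^{-n}\big(1+n(m-1)\big).
\]
This is negative when $n>1/(1-m)$. Thus \eqref{rotation-coefficients} defines a diffusion for every $n$ exactly when $m\geq1$.
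\end{remark}

\section{Proof of Theorem~\ref{thm-HP}}

We check the hypotheses of Lemma~\ref{lem-diffusion} for the Frostman chain.

\textbf{Step I.} Put
\[
h_S=p\,\Big(\frac1{B_S}-\ol{B_S(0)}\Big).
\]
This is a polynomial of degree less than $n$, because $1/B_S(\infty)=\ol{B_S(0)}$. Replacing the selected points by the solutions of $B_S=v$ changes $p$ into
\[
p_{S^c}\,\frac{p_S-vp_S^*}{1-v\ol{B_S(0)}}=p-\frac v{1-v\ol{B_S(0)}}\,h_S.
\]
We have $\E\eta=\E\eta^2=0$ and $|\gamma_S|\leq n+m+2|\delta|$. So \eqref{increments} holds with
\begin{equation}\label{frostman-coefficients}
\Gamma_p(z,w)=\E_S\,h_S(z)\ol{h_S(w)},\qquad\beta_p=-\E_S\,\gamma_Sh_S.
\end{equation}
These coefficients are continuous on $\G$.

For $S=\{1,\dots,k\}$, the poles of $h_S/p$ are exactly $z_1,\dots,z_k$, counted with multiplicity. The $n$ polynomials $h_S$ obtained in this way are therefore linearly independent. Since $m>1$, each of these sets has positive probability. Hence $[\Gamma_{kl}]$ is positive definite.

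\textbf{Step II.} Let $Y_j(z)=\Res_{u=u_j}R(z,u)$ and $\widetilde Y_j=Y_j(z)-Y_j(\infty)$. Partial fractions in \eqref{frostman-coefficients} give
\[
\Gamma_p(z,w)=p(z)\ol{p(w)}\sum_j\frac{\widetilde Y_j}{\ol w-u_j}.
\]
Thus \eqref{chain-rule} holds with $\widetilde Y_j$ in place of $Y_j$. Both sides of Lemma~\ref{lem-residue}(b) are rational in $z$ and regular at infinity. Subtracting their values there, we get
\[
\frac{p(z)}\rho\sum_j\frac{\partial(\rho\widetilde Y_j)}{\partial\ol z_j}=\E_S\,\gamma_Sh_S(z)=-\beta_p(z).
\]
As before, $\rho\,p(z)\widetilde Y_j$ is smooth on $\D^n$. Integration by parts against a compactly supported $f$ proves \eqref{ibp} for the law of $\X_n^{(m,\delta)}$.

\textbf{Step III.} At distinct points let $\partial_S=\sum_{i\in S}B_S'(z_i)^{-1}\partial/\partial z_i$. By \eqref{coefficients}, $\partial_Ss_k=k\,\ol{\widehat B_S(k)}$. Since the $s_k$ are holomorphic, \eqref{V} and \eqref{parseval} give
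\[
\begin{split}
LV&=\E_S\Big[\sum_k\frac{|\partial_Ss_k|^2}k+\re\Big(\gamma_S\sum_k\frac{\ol s_k\,\partial_Ss_k}k\Big)\Big]\\
&=\E_S\Big[|S|+\re\Big(\gamma_S\sum_{j=1}^n\ol{B_S(z_j)-B_S(0)}\Big)\Big]
\leq n+2n(n+m+2|\delta|).
\end{split}
\]
The bound extends to $\G$ by continuity.

Lemma~\ref{lem-diffusion} now gives the assertions about the diffusion. The generators of the chains converge by \eqref{increments}, and the limiting martingale problem is well posed. Hence the chains converge to its solution \cite[Theorem 11.2.3]{SV}.\qed

\section{Proof of Theorem~\ref{thm-limit}}\label{sec-limit}

We first justify \eqref{Pi}. For $z,w$ in a compact set, $t_a=b_a(z)\ol{b_a(w)}$ is $1+O(1-|a|)$. Increasing $r$ past a zero $a$ near the circle multiplies the expression in \eqref{Pi} by
\begin{equation}\label{tail}
(1-\alpha+\alpha t_a)\,t_a^{-\alpha}=1+O\big((1-|a|)^2\big).
\end{equation}
So the limit exists locally uniformly. It is a limit of positive semidefinite kernels, and hence $\Pi_F$ and $\Lambda_F$ are positive semidefinite. Away from the zeros,
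\begin{equation}\label{diagonal}
\Pi_F(z,z)=|F(z)|^{2\alpha}\prod_a\frac{1-\alpha+\alpha|b_a(z)|^2}{|b_a(z)|^{2\alpha}}.
\end{equation}
For the function \eqref{Fn},
\begin{equation}\label{finite-Pi}
\Pi_{F_n}(z,w)=n^{m-1}\prod_{a\in\X_n}(1-\alpha+\alpha t_a)=\frac1nF_n(z)\ol{F_n(w)}R(z,\ol w).
\end{equation}

Renormalized Blaschke products of this type appear in \cite{PV,Kri,FGHZ}. We prove the version needed here. Write $T_\varphi F=(\varphi')^{m/2}F\circ\varphi$.

\begin{lemma}\label{lem-limit}
There is a random analytic function $F$ with zero set $\X^{[m]}$ such that:

\textup{(a)} $(F_n,\Pi_{F_n})$ converges in law to $(F,\Pi_F)$ for locally uniform convergence;

\textup{(b)} every moment of $|F_n(z)|$ and of $\Pi_{F_n}(z,z)$ of positive order is bounded, uniformly in $n$ and locally uniformly in $z$;

\textup{(c)} $T_\varphi F$ has the law of $F$ for every automorphism $\varphi$ of $\D$.
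\end{lemma}

\begin{proof}
Put $\widetilde b_a(z)=|a|(1-z/a)/(1-\ol az)$, a unimodular multiple of $b_a$. For $n\leq\infty$ and $r<1$, define
\[
F_{n,r}=\eta\exp\Big(\ell_n-\int_{|a|<r}\log|a|\,d\lambda_n\Big)\prod_{a\in\X_n,\ |a|<r}\widetilde b_a.
\]
For finite $n$, the function $F_{n,1}$ has the law of $F_n$, and we identify the two.

For $z$ in a compact set and $|a|$ near one, $\log\widetilde b_a(z)$ is $O(1-|a|)$. Its average over $\arg a$ is $\log|a|$. For $r<r'$ near one, $\log(F_{n,r'}/F_{n,r})(z)$ is therefore a centered linear statistic. By \eqref{dpp-bounds}, its second moment is at most
\begin{equation}\label{tail-integral}
C\int_{|a|\geq r}(1-|a|)^2d\lambda_\infty=O(1-r),
\end{equation}
uniformly in $n$. Cauchy's formula gives the same bound for its supremum on a compact set. Thus $F_{\infty,r}$ converges in probability to a function $F=F_\infty$ whose zero set is $\X_\infty$. Moreover, $F_n/F_{n,r}\to1$ locally uniformly in probability as $r\to1$, uniformly in $n\leq\infty$. By \eqref{tail} and \eqref{tail-integral}, the same holds for $\Pi_{F_n}/\Pi_{F_{n,r}}$.

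For fixed $r$, the pair $(F_{n,r},\Pi_{F_{n,r}})$ converges in law to $(F_{\infty,r},\Pi_{F_{\infty,r}})$, because $\X_n\to\X_\infty$ and $\ell_n\to\ell_\infty$. This proves (a).

For (b), let $s$ be a positive integer and $\tau\in\{\alpha,1\}$. We have
\[
1-|b_a(z)|^2=\frac{(1-|a|^2)(1-|z|^2)}{|1-\ol az|^2}.
\]
Hence the average of $\psi(a)=(1-\tau+\tau|b_a(z)|^2)^s$ over $\arg a$ is $1-s\tau(1-|a|^2)+O((1-|a|)^2)$. By \eqref{dpp-bounds} and \eqref{means}, $\E\prod\psi(a)\leq Cn^{-s\tau m}$. The two values of $\tau$ give the two assertions.

For (c), the circular mean of $\log|b_a(z)|$ in $a$ is $\log\max(|a|,|z|)$. Consequently, for $r>|z|$,
\[
\int_{|a|<r}\big(\log|b_a(z)|-\log|a|\big)d\lambda_\infty=-\frac m2\log(1-|z|^2).
\]
It follows that $\log|F(z)|+\frac m2\log(1-|z|^2)-\ell_\infty$ is the centered linear statistic of $\X_\infty$ associated with $a\mapsto\log|b_a(z)|\in L^2(\lambda_\infty)$. The process $\X_\infty$ is invariant, and $|b_{\varphi(a)}(\varphi(z))|=|b_a(z)|$. So $|T_\varphi F|$ and $|F|$ have the same law. An analytic function is determined by its modulus up to a phase, and both laws are invariant under constant phases. This gives (c).
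\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm-limit}]
\textbf{Step I.} We prove (i). By Lemma~\ref{lem-limit}(b) and Fatou's lemma, both sides of \eqref{stein} are continuous in $z$. We may therefore assume $z\notin\{0,w_1,\dots,w_k\}$. With $Q$ and $\mathcal Y$ as in \eqref{Q},
\[
\mathcal Y\,\ol{B(w)}=-Q(\ol w)\ol{B(w)},\qquad
\mathcal YB(w)=Q(1/w)B(w),\qquad
\mathcal Y\frac1{p^*(z)}=\frac{Q(1/z)}{p^*(z)}.
\]
Also, with $\Sigma(z)=\sum_{j\geq1}\ol s_jz^j$,
\[
Q(1/z)=\frac{zB'(z)}{mB(z)},\qquad
\frac{\beta_p(z)}{p(z)}=\frac{zB'(z)}{B(z)}-\Sigma(z)-n.
\]
For fixed $\eta$, apply \eqref{finite-stein} to $f=\Phi(F_n)/p^*(z)$. Multiply by $\eta\,n^{m/2-1}$, average over $\eta$, and use \eqref{finite-Pi}. We obtain
\begin{equation}\label{prelimit}
\E\big[F_n(z)\Phi(F_n)\big]=\sum_l\E\big[\Lambda_{F_n}(z,w_l)\ol\partial_l\phi\big]+\frac1n\E Z_n,
\end{equation}
where
\[
\begin{split}
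Z_n={}&\big(\alpha zF_n'(z)-\Sigma(z)F_n(z)\big)\Phi(F_n)\\
&-\sum_l\frac{F_n(z)\ol{F_n(w_l)}}{1-z\ol w_l}\,\ol\partial_l\phi
-\sum_lF_n(z)Q(1/w_l)F_n(w_l)\,\partial_l\phi.
\end{split}
\]

Rotation invariance and \eqref{dpp-bounds} give $\E|s_j|^2\leq n$, so $\Sigma(z)$ is $O(\sqrt n)$ in $L^2$. Next,
\[
Q(1/w)=\frac{w}{w-z}\big(R(z,1/w)-1\big),
\]
and \eqref{R} gives
\[
|F_n(z)R(z,1/w)|\leq n^{m/2}\prod_{a\in\X_n}\big(1-\alpha+\alpha|b_a(z)|\big)\leq\sqrt{n\,\Pi_{F_n}(z,z)}.
\]
All other factors of $Z_n$ have bounded moments, by Lemma~\ref{lem-limit}(b) and Cauchy's formula. Thus $\E|Z_n|=O(\sqrt n)$. The remaining terms of \eqref{prelimit} are uniformly integrable, since $|\Pi_{F_n}(z,w)|^2\leq\Pi_{F_n}(z,z)\Pi_{F_n}(w,w)$. Letting $n\to\infty$ proves \eqref{stein}.

\textbf{Step II.} We construct the process. On $\mathcal A$ define
\[
\mathcal L\Phi=\sum_{j,l}\Lambda_F(w_j,w_l)\partial_j\ol\partial_l\phi
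-\frac12\sum_j\big(F(w_j)\partial_j\phi+\ol{F(w_j)}\,\ol\partial_j\phi\big).
\]
Both $\Phi$ and $\mathcal L\Phi$ have all moments. Let $\Phi,\Psi\in\mathcal A$ be real, represented by $\phi,\psi$ at the same points. Apply \eqref{stein} at $z=w_j$ to $\Psi\,\partial_j\phi$, sum over $j$, and take real parts. This gives
\[
-\E[\Psi\,\mathcal L\Phi]=\E\,\re\sum_{j,l}\Lambda_F(w_j,w_l)\,\partial_j\phi\,\ol{\partial_l\psi}=:\mathcal E(\Phi,\Psi).
\]
The form $\mathcal E$ is symmetric and nonnegative. It is closable in $L^2$ of the law of $F$, since it comes from a densely defined symmetric operator. By the chain rule, its closure is a Dirichlet form \cite[Chapter I]{MR}. The associated semigroup $\mathcal P_t$ is symmetric and Markovian, and its generator extends $\mathcal L$. In particular $\mathcal P_t1=1$.

The space of analytic functions on $\D$ is Polish. Kolmogorov's extension theorem therefore gives a stationary reversible Markov process $(\mathsf F_t)$ with this semigroup.

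\textbf{Step III.} We check continuity and the martingale property. For real $\Phi\in\mathcal A$, put
\[
J_t=\Phi(\mathsf F_t)-\Phi(\mathsf F_0),\qquad h(t)=\E J_t^4,\qquad
\mathcal G=\sum_{j,l}\Lambda_F(w_j,w_l)\,\partial_j\phi\,\ol{\partial_l\phi}.
\]
The powers of $\Phi$ lie in the domain of the generator. Expanding $J_t^4$ and using the chain rule, we get
\[
h'(t)=\E\big[4J_t^3\,\mathcal L\Phi(\mathsf F_t)+12J_t^2\,\mathcal G(\mathsf F_t)\big]\leq C\sqrt{h(t)}.
\]
The last step uses H\"older's inequality and the boundedness of $h$. Hence $h(t)=O(t^2)$.

For the real and imaginary parts of $F(z)$, the constant is locally uniform in $z$. Cauchy's formula gives $\E\sup_{|z|\leq r}|\mathsf F_t(z)-\mathsf F_0(z)|^4\leq C_rt^2$. By Kolmogorov's criterion there is a continuous modification.

For every $\Phi\in\mathcal A$, the process $\Phi(\mathsf F_t)-\int_0^t\mathcal L\Phi(\mathsf F_s)\,ds$ is a martingale. The choices $\Phi=F(z)$, $F(z)\ol{F(w)}$ and $F(z)F(w)$ give the stated drift and brackets.

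\textbf{Step IV.} It remains to prove conformal invariance. Since $m\alpha=m-1$, formula \eqref{diagonal} gives
\[
\Lambda_{T_\varphi F}(z,z)=|\varphi'(z)|^m\Lambda_F(\varphi(z),\varphi(z)).
\]
A kernel analytic in $z$ and $\ol w$ is determined by its diagonal, so
\[
\Lambda_{T_\varphi F}(z,w)=\varphi'(z)^{m/2}\,\ol{\varphi'(w)^{m/2}}\,\Lambda_F(\varphi(z),\varphi(w)).
\]
Composition with $T_\varphi$ therefore preserves $\mathcal A$ and commutes with $\mathcal L$. It is unitary on $L^2$ by Lemma~\ref{lem-limit}(c). Hence it preserves the closure of $\mathcal E$ and commutes with $\mathcal P_t$. The processes $(T_\varphi\mathsf F_t)$ and $(\mathsf F_t)$ thus have the same law.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AZ} J. Arazy and G. Zhang, \emph{Homogeneous multiplication operators on bounded symmetric domains}, J. Funct. Anal. \textbf{202} (2003), 44--66.

\bibitem{BD} P. Bourgade and G. Dubach, \emph{The distribution of overlaps between eigenvectors of Ginibre matrices}, Probab. Theory Related Fields \textbf{177} (2020), 397--464.

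\bibitem{CM} J. T. Chalker and B. Mehlig, \emph{Eigenvector statistics in non-Hermitian random matrix ensembles}, Phys. Rev. Lett. \textbf{81} (1998), 3367--3370.

\bibitem{Du} G. Dubach, \emph{On eigenvector statistics in the spherical and truncated unitary ensembles}, Electron. J. Probab. \textbf{26} (2021).

\bibitem{EK} S. N. Ethier and T. G. Kurtz, \emph{Markov Processes: Characterization and Convergence}, Wiley, 1986.

\bibitem{FGHZ} X. Fang, F. Guo, S. Hou and Q. Zhou, \emph{Canonical analytic realizations of hyperbolic determinantal processes}, arXiv:2609.15506.

\bibitem{Gy} I. Gy\"ongy, \emph{Mimicking the one-dimensional marginal distributions of processes having an It\^o differential}, Probab. Theory Related Fields \textbf{71} (1986), 501--516.

\bibitem{HKPV} J. B. Hough, M. Krishnapur, Y. Peres and B. Vir\'ag, \emph{Zeros of Gaussian Analytic Functions and Determinantal Point Processes}, University Lecture Series 51, Amer. Math. Soc., 2009.

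\bibitem{KK} R. Killip and R. Kozhan, \emph{Matrix models and eigenvalue statistics for truncations of classical ensembles of random unitary matrices}, Comm. Math. Phys. \textbf{349} (2017), 991--1027.

\bibitem{Kri} M. Krishnapur, \emph{From random matrices to random analytic functions}, Ann. Probab. \textbf{37} (2009), 314--346.

\bibitem{KS} A. Kulik and M. Scheutzow, \emph{A coupling approach to Doob's theorem}, Rend. Lincei Mat. Appl. \textbf{26} (2015), 83--92.

\bibitem{LQW} Z. Lin, Y. Qiu and K. Wang, \emph{Truncations of random unitary matrices drawn from Hua-Pickrell distribution}, arXiv:2205.07371.

\bibitem{MR} Z.-M. Ma and M. R\"ockner, \emph{Introduction to the Theory of (Non-Symmetric) Dirichlet Forms}, Springer, 1992.

\bibitem{PV} Y. Peres and B. Vir\'ag, \emph{Zeros of the i.i.d. Gaussian power series: a conformally invariant determinantal process}, Acta Math. \textbf{194} (2005), 1--35.

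\bibitem{SV} D. W. Stroock and S. R. S. Varadhan, \emph{Multidimensional Diffusion Processes}, Springer, 1979.

\bibitem{ZS} K. \.Zyczkowski and H.-J. Sommers, \emph{Truncations of random unitary matrices}, J. Phys. A \textbf{33} (2000), 2045--2057.

\end{thebibliography}

\end{document}
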